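# On the Global Convergence of Iteratively Pre-conditioned Gradient-Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines the Iteratively Pre-conditioned Gradient-descent (IPG) method of Chakrabarti, Gupta and Chopra, in which a server and several agents minimize a convex aggregate cost while refining an approximate inverse Hessian. Beyond quadratic costs, its known guarantees are local. We ask how large its step-size $\delta$ may be if it is to converge from *every* initialization. Let the Hessian eigenvalues lie in $[\mu,L]$, and let $\alpha$ and $\beta$ be the step-size and the regularizer of the pre-conditioner. We prove that the answer is
$$\delta^*=\alpha(\mu+\beta)^2/L,$$
with an asymptotically sharp constant. For $\delta\le\delta^*$ the method converges globally, although its pre-conditioner need not give descent directions. For $\delta\ge(1+\epsilon)\delta^*$ and a large condition number, it diverges from an open set of initial estimates on a smooth strongly convex cost in dimension at most $22+16/\epsilon$. As a consequence, for $\beta=0$ and $\kappa=L/\mu$, the best worst-case rate over all constant step-sizes is $1-(2+o(1))/\kappa^3$. Applying the pre-conditioner update twice, with a transposition in between, improves the guarantee to $1-(2+o(1))/\kappa^2$.

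## 1 Introduction

Suppose that $m$ agents communicate synchronously with a server, and that agent $i$ holds a convex cost $f^i:\mathbb R^d\to\mathbb R$. Their task is to find
$$x^*\in\arg\min_{x\in\mathbb R^d}f(x),\qquad f=\sum_{i=1}^m f^i.\tag{1}$$
The IPG method [1] multiplies the aggregate gradient by a matrix $K(t)$. In each iteration, $K(t)$ takes one Richardson step toward the inverse of the current regularized Hessian.

For least-squares costs, with the two updates made in the opposite order, IPG converges from any initialization for all $0<\delta<2$ [2]. For general costs, [1] proves linear and superlinear convergence when the initial estimate is near $x^*$ and the initial pre-conditioner is near its limit. The later analysis in [3] is also local. The hypothesis of [1] excludes $K(0)=0$, which is the initialization used in its experiments. We know of no global guarantee for IPG on general convex costs.

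The obstacle is that Hessians at different points do not commute, so $K(t)$ need not be symmetric or have a positive quadratic form. Related methods avoid this obstacle. Agarwal, Bullins and Hazan [4] restart the Richardson recursion at every estimate. Godichon-Baggioni and co-authors [5, 6] use two-sided recursions that preserve positivity, and prove convergence with decreasing step-sizes. The possible loss of positivity is stated in [6] as a reason for modifying the one-sided recursion. We determine what that loss actually does to the unmodified method.

Our starting point is that IPG is exactly a heavy-ball method [7] with a matrix-valued momentum, related to Hessian-driven damping [8]. Convergence then follows from a classical heavy-ball energy, as in [9]. Most of the work lies in showing that the resulting condition on $\delta$ is sharp, including its constant.

Rotating trajectories have been used to obtain lower bounds for scalar momentum [10, 11]. In particular, [11] finds the optimal heavy-ball rate $1-(8+o(1))/\kappa$. Those examples use a nonlinear gradient along the trajectory. Along ours, the gradients are those of an isotropic quadratic, and the instability comes entirely from the pre-conditioner. We also borrow two general ideas. Hessians at query points can be made uninformative [12], and strong damping compresses a rotation to a subspace, as in Zeno dynamics [13].

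### 1.1 Summary of our contributions

- We prove that IPG converges from every initial estimate and pre-conditioner when $\delta\le\delta^*$. Lipschitz continuity of the Hessian is not needed. See Theorem 1 in Section 2.2.
- We prove that this guarantee is asymptotically optimal in two respects.
  - The threshold $\delta^*$ cannot be multiplied by any constant larger than one. See Theorem 2 in Section 3.1.
  - No constant step-sizes improve the leading term of the resulting worst-case rate. See Theorem 3 in Section 3.2.
- We show that one factor of the condition number in this rate is due to non-commutativity, and that a second communication round removes it. See Theorem 4 in Section 3.3.

## 2 The algorithm: Iteratively Pre-conditioned Gradient-descent (IPG)

We recall the method of [1], with constant parameters.

**Initialization:** The server picks $x(0)\in\mathbb R^d$, $K(0)\in\mathbb R^{d\times d}$, step-sizes $\alpha,\delta>0$, and a regularizer $\beta\ge0$.

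### 2.1 Steps in each iteration $t$

- *Step 1:* The server broadcasts $x(t)$ and $K(t)$.
- *Step 2:* Agent $i$ returns $\nabla f^i(x(t))$ and $\big(\nabla^2f^i(x(t))+\frac\beta m I\big)K(t)-\frac1m I$.
- *Step 3:* The server adds the replies. With $g(t)=\nabla f(x(t))$ and $H(t)=\nabla^2f(x(t))+\beta I$, it sets
$$x(t+1)=x(t)-\delta K(t)g(t),\tag{2}$$
$$K(t+1)=\big(I-\alpha H(t)\big)K(t)+\alpha I.\tag{3}$$

### 2.2 Convergence guarantee

We use two assumptions.

**Assumption 1.** The cost $f$ attains its minimum value $f^*$.

**Assumption 2.** The cost $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x\in\mathbb R^d$, where $0\le\mu<L$.

**Notation:**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- $a=\mu+\beta$, $b=L+\beta$ and $\kappa_\beta=b/a$. We always require $a>0$.
- $\delta^*=\alpha a^2/L$.
- $\kappa=L/\mu$ when $\mu>0$.

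The following identity is the basis of the analysis. All proofs are in Appendix A.

**Lemma 1.** *Let $\bar H(t)=\int_0^1\nabla^2f\big((1-\tau)x(t)+\tau x(t+1)\big)\,d\tau$ and*
$$M(t)=\big(I-\alpha H(t)\big)\big(I-\delta K(t)\bar H(t)\big).$$
*Then, for all $t\ge1$,*
$$x(t+1)=x(t)-\alpha\delta\,g(t)+M(t-1)\big(x(t)-x(t-1)\big).\tag{4}$$

Thus the gradient enters with the positive scalar weight $\alpha\delta$, and the pre-conditioner affects only the momentum.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $0<\alpha\le 2/(a+b)$, and that $0<\delta\le\delta^*$. Then, for every $x(0)$ and $K(0)$, we have $\sum_t\|g(t)\|^2<\infty$. If the minimizer $x^*$ is unique, then $x(t)\to x^*$. Moreover, for all $t\ge0$,*
$$f(x(t+1))-f^*\le e^{2a\|K(0)\|}\,(1-\alpha\delta\mu)^t\left(f(x(1))-f^*+\frac{\|x(1)-x(0)\|^2}{2\alpha\delta}\right).\tag{5}$$

The proof remains valid if the $H(t)$ are arbitrary symmetric matrices with eigenvalues in $[a,b]$. For example, they may come from outdated aggregate Hessians.

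**The case of strong convexity:** Let $\mu>0$, $K(0)=0$, $\alpha=2/(a+b)$ and $\delta=\delta^*$. Then (5) becomes
$$f(x(t+1))-f^*\le\left(1-\frac4{\kappa(\kappa_\beta+1)^2}\right)^t\big(f(x(0))-f^*\big).\tag{6}$$

## 3 Worst-case results

### 3.1 Divergence above the threshold

Suppose that the Hessian is a fixed matrix $S$ seen from a frame that rotates with generator $W$. In that frame, and in the continuous-time limit, the pre-conditioner settles at the solution $X$ of (7) below. The stability of the estimate is governed by $sW+X$, where $s$ plays the role of $\delta^*/\delta$. The next lemma is the main step of the paper.

**Lemma 2.** *Let $n\ge5$ be an integer, let $0<s_0<1-4/n$, and put $d=4n+2$. There are real $d\times d$ matrices $S=S^T\succeq I$ and $W=-W^T$ such that the solution $X$ of*
$$SX+WX-XW=I\tag{7}$$
*is invertible, and $sW+X$ has an eigenvalue with negative real part for every $s\in[0,s_0]$.*

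**Theorem 2.** *For each $\epsilon>0$ there are $\kappa_0(\epsilon)\ge4$ and $d\le22+16/\epsilon$ with the following property. Suppose that*
$$\kappa_\beta\ge\kappa_0(\epsilon),\qquad0<\alpha\le2/b,\qquad\delta\ge(1+\epsilon)\delta^*.$$
*Let $\gamma>0$, and let $K(0)$ be zero or symmetric positive definite. Then there is a strongly convex $C^\infty$ cost on $\mathbb R^d$, satisfying Assumptions 1 and 2 and having a $\gamma$-Lipschitz Hessian, such that $\|x(t)\|\to\infty$ at least geometrically for all $x(0)$ in a non-empty open set.*

With $f^i=f/m$, this cost satisfies all five assumptions of [1]. Along the divergent trajectories, $K(t)$ has an eigenvalue with negative real part for all large $t$. Since $\delta^*$ is proportional to $\alpha$, updating the pre-conditioner more cautiously *shrinks* the range of safe step-sizes.

### 3.2 The best worst-case rate

Fix $0<\mu<L$ and $\beta\ge0$, and let $K(0)=0$. Define
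$$\rho(\alpha,\delta)=\limsup_{t\to\infty}\ \sup\left(\frac{\|x(t)-x^*\|}{\|x(0)-x^*\|}\right)^{1/t},\qquad\rho^*=\inf_{\alpha,\delta>0}\rho(\alpha,\delta).$$
The supremum is over all dimensions, all costs satisfying Assumption 2, and all $x(0)\ne x^*$.

**Theorem 3.** *If $0<\epsilon\le1$ and $\kappa_\beta\ge\kappa_0(\epsilon)$, then*
$$1-\frac{2(1+\epsilon)}{\kappa\,\kappa_\beta^2}\ \le\ \rho^*\ \le\ 1-\frac2{\kappa(\kappa_\beta+1)^2}.$$
*In particular, for $\beta=0$ we have $\rho^*=1-(2+o(1))/\kappa^3$ as $\kappa\to\infty$.*

The corresponding rate of gradient-descent is $1-2/(\kappa+1)$. Theorem 3 concerns guarantees that are uniform over costs and initial estimates, so it is consistent with the local superlinear convergence in [1].

### 3.3 Recovering one factor of the condition number

Write (3) as $K(t+1)=\mathcal P_t(K(t))$. With a second communication round at the same estimate, the server can instead compute
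$$K(t+1)=\mathcal P_t\big(\mathcal P_t(K(t))^T\big).\tag{8}$$
This is a version of the two-sided recursions of [5, 6] that uses only IPG messages.

**Theorem 4.** *Suppose that Assumption 2 holds with $\mu>0$. Let $0<\alpha\le2/(a+b)$ and $K(0)=I/b$. Then the method (2), (8) converges linearly from every $x(0)$ whenever $0<\delta<2a/L$. For $\delta=2ab/(L(a+b))$,*
$$f(x(t))-f^*\le\left(1-\frac{4\kappa_\beta}{\kappa(\kappa_\beta+1)^2}\right)^t\big(f(x(0))-f^*\big).\tag{9}$$
*The same conclusions hold for the original method (2), (3) if $\alpha\le1/b$ and the Hessians of $f$ commute with one another.*

The guaranteed decrease per iteration in (9) is exactly $\kappa_\beta$ times the one in (6).

## 4 Summary

We have found the step-size threshold for global convergence of IPG and its best worst-case rate, both with asymptotically sharp constants. Loss of positivity in the pre-conditioner does not prevent global convergence, but it costs one factor of the condition number. Our results concern constant parameters and exact gradients. We have not estimated $\kappa_0(\epsilon)$. We have also not found the least dimension in which the threshold drops by this factor. It does not drop in dimension one, and it does in dimension 22.

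## A Supplemental material

### A.1 Proof of Lemma 1

Put $v(t)=x(t)-x(t-1)$. Then $g(t)=g(t-1)+\bar H(t-1)v(t)$ and $v(t)=-\delta K(t-1)g(t-1)$. By (2) and (3),
$$\begin{aligned}v(t+1)&=-\alpha\delta\,g(t)-\delta\big(I-\alpha H(t-1)\big)K(t-1)\big(g(t-1)+\bar H(t-1)v(t)\big)\\&=-\alpha\delta\,g(t)+M(t-1)v(t).\qquad\blacksquare\end{aligned}$$

### A.2 Proof of Theorem 1

Put $h=\alpha\delta$. The hypotheses give $\alpha a<1$ and $hL\le(\alpha a)^2<1$.

**Step 1: The size of the momentum.** Since $\alpha\le2/(a+b)$, we have $\|I-\alpha H(t)\|\le1-\alpha a$. By (3) and induction,
$$\|K(t)\|\le1/a+(1-\alpha a)^t\|K(0)\|.$$
Let $e_t=\delta L(1-\alpha a)^t\|K(0)\|$. The condition $\delta\le\delta^*$ says that $\delta L/a\le\alpha a$. Hence $\sum_{t\ge0}e_t\le a\|K(0)\|$, and
$$\|M(t)\|\le(1-\alpha a)\Big(1+\frac{\delta L}a\Big)(1+e_t)\le(1-hL)(1+e_t).\tag{10}$$

**Step 2: The energy inequality.** For $t\ge1$ define
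$$F_t=f(x(t))-f^*,\qquad U_t=\frac{1-hL}{2h}\|v(t)\|^2,\qquad V_t=F_t+U_t.$$
Squaring the identity $v(t+1)+hg(t)=M(t-1)v(t)$ gives
$$g(t)^Tv(t+1)=\frac{\|M(t-1)v(t)\|^2-\|v(t+1)\|^2}{2h}-\frac h2\|g(t)\|^2.$$
We substitute this into $F_{t+1}\le F_t+g(t)^Tv(t+1)+\frac L2\|v(t+1)\|^2$ and use (10):
$$V_{t+1}\le F_t-\frac h2\|g(t)\|^2+(1+e_{t-1})^2(1-hL)U_t.\tag{11}$$

**Step 3: Conclusion.** Assumption 2 implies $\|g(t)\|^2\ge2\mu F_t$. So (11) gives
$$V_{t+1}\le(1+e_{t-1})^2(1-h\mu)V_t.$$
Since $\prod_t(1+e_t)^2\le e^{2a\|K(0)\|}$, this proves (5) and shows that $V_t$ is bounded. Inequality (11) also gives
$$\frac h2\|g(t)\|^2\le V_t-V_{t+1}+\big((1+e_{t-1})^2-1\big)V_t.$$
Summing over $t$ shows that $\sum_t\|g(t)\|^2<\infty$.

A convex function on $\mathbb R^d$ with a unique minimizer has bounded sublevel sets. In that case $x(t)$ is bounded, and each of its limit points has zero gradient. Hence $x(t)\to x^*$. $\blacksquare$

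### A.3 Proof of Lemma 2

We use the following fact several times. If $A+A^T\succeq2I$ and $B$ is skew-symmetric, then $AZ-ZB=C$ has the unique solution
$$Z=\int_0^\infty e^{-\tau A}Ce^{\tau B}\,d\tau,\qquad\text{and}\qquad\|Z\|\le\|C\|.\tag{12}$$
Indeed, $\|e^{-\tau A}\|\le e^{-\tau}$, and differentiating the integrand verifies the equation. The linear map $Z\mapsto AZ-ZB$ is therefore onto, and so it is one-to-one.

Steps 1 and 2 construct an example in which $S$ is replaced by the identity plus a skew-symmetric matrix. Steps 3 and 4 convert it into an example with a symmetric $S$.

**Step 1: A model in dimension $2n+1$.** Identify $\mathbb R^{2n}$ with $\mathbb C^n$, keeping the real inner product. Let $J$ be multiplication by $\mathrm i$, and let $\Delta$ multiply the $j$-th coordinate by $2\pi\mathrm ij$. For a large $\omega$ to be chosen, put
$$\Omega=\omega J+\Delta,\qquad u=n^{-1/2}(1,\dots,1)\in\mathbb C^n,\qquad q=-Ju,\qquad P=I-uu^T-2qq^T.$$
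The real matrices $J$ and $\Delta$ are skew-symmetric and commute. The vectors $u,q$ are orthonormal, with $Jq=u$ and $Ju=-q$.

On $\mathbb R\oplus\mathbb R^{2n}$ define
$$\Omega_0=\begin{pmatrix}0&0\\0&\Omega\end{pmatrix},\qquad Q=\begin{pmatrix}0&u^T\\u&P\end{pmatrix},\qquad\Omega_1=Q\Omega_0Q.$$
The symmetric matrix $Q$ exchanges $(1,0)$ and $(0,u)$, negates $(0,q)$, and fixes the orthogonal complement of these three vectors. So $Q^2=I$, $\det Q=1$, and $\Omega_1$ is skew-symmetric.

Let $Y$ solve $Y+\Omega_1Y-Y\Omega_0=I$. By (12),
$$QY=\int_0^\infty e^{-\tau}e^{-\tau\Omega_0}Qe^{\tau\Omega_0}\,d\tau=\begin{pmatrix}0&r^T\\r&D\end{pmatrix},\tag{13}$$
where
$$r=(I+\Omega)^{-1}u,\qquad D=\int_0^\infty e^{-\tau}e^{-\tau\Omega}Pe^{\tau\Omega}\,d\tau.$$
The matrix $D$ is symmetric and $\|D\|\le1$.

For a unit vector $y\in\mathbb C^n$,
$$(u^Te^{\tau\Omega}y)^2+(q^Te^{\tau\Omega}y)^2=\frac1n\Big|\sum_{j=1}^ny_je^{2\pi\mathrm ij\tau}\Big|^2.$$
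This function has period $1$ and mean $1/n$. Its integral against $e^{-\tau}$ is therefore at most $1/(n(1-e^{-1}))<2/n$. Consequently, for every $\omega$,
$$D\succeq(1-4/n)I.\tag{14}$$
In particular, $\det Y=-(\det D)\,r^TD^{-1}r<0$.

**Step 2: The model is unstable.** We show that, for large $\omega$, the matrix $s\Omega_0+Y$ is non-singular for all $s\in[0,s_0]$. In this step, the constants in $O(\cdot)$ depend only on $n$.

Suppose that $(\xi,y)$ is a non-zero null vector. Multiplying by $Q$ and using (13) gives
$$s\,u^T\Omega y+r^Ty=0,\tag{15}$$
$$\xi r+sP\Omega y+Dy=0.\tag{16}$$
Since $r\ne0$, we have $y\ne0$. Normalize so that $\|y\|=1$, and put $\zeta=\xi/\omega^2$. Expanding in $1/\omega$,
$$r=\frac q\omega+\frac{(I+\Delta)u}{\omega^2}+O(\omega^{-3}),\qquad u^T\Omega y=\omega\,q^Ty+O(1),\qquad q^T\Omega y=-\omega\,u^Ty+O(1).$$
Thus (15) reads $(s\omega+\omega^{-1})\,q^Ty=O(s+\omega^{-2})$. Uniformly in $s$, this gives
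$$q^Ty=O(1/\omega).\tag{17}$$

Take the inner product of (16) with $u$. Since $Pu=0$ and $u^T\Delta u=0$, we get
$$\zeta=-u^TDy+O(1/\omega).\tag{18}$$
In particular, $\zeta=O(1)$.

Next, take the inner product of (16) with $q$ and divide by $\omega$. Since $Pq=-q$, we get
$$\zeta+s\,u^Ty=O(1/\omega).\tag{19}$$

Finally, let $z=y-(u^Ty)u-(q^Ty)q$. Then $Pz=z$, $z^T\Omega z=0$, and $z$ is orthogonal to $Ju$ and $Jq$. Using (17),
$$z^T\Omega y=(u^Ty)\,z^T\Delta u+O(1/\omega),\qquad\xi\,z^Tr=\zeta\,z^T\Delta u+O(1/\omega).$$
The inner product of (16) with $z$, together with (19), now gives
$$z^TDy=-(\zeta+s\,u^Ty)\,z^T\Delta u+O(1/\omega)=O(1/\omega).\tag{20}$$

Combining (17)–(20),
$$y^TDy=(u^Ty)(u^TDy)+O(1/\omega)=s\,(u^Ty)^2+O(1/\omega)\le s_0+O(1/\omega).$$
This contradicts (14) when $\omega$ is large. Fix such an $\omega$.

Since $\det Y<0$, continuity gives $\det(s\Omega_0+Y)<0$ on $[0,s_0]$. So $s\Omega_0+Y$ has a negative real eigenvalue for every $s\in[0,s_0]$.

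**Step 3: The instability is robust.**

**Claim.** *There is $\theta\in(0,1)$ such that $\operatorname{diag}(s\Omega_0+Y,\Sigma)+G$ has an eigenvalue with negative real part whenever $s\in[0,s_0]$, $\Sigma$ is skew-symmetric, and $\|G\|\le5\theta$.*

*Proof.* Fix $s$. Choose a circle in the open left half-plane that encloses a negative eigenvalue of $s\Omega_0+Y$ and passes through none of its eigenvalues. The matrix $\Sigma$ is normal with imaginary spectrum. Hence, on this circle, the resolvent of $\operatorname{diag}(s\Omega_0+Y,\Sigma)$ is bounded by a constant $C_s$ independent of $\Sigma$.

A perturbation of norm less than $1/C_s$ moves no eigenvalue across the circle. Such a perturbation may include a small change of $s$. Compactness of $[0,s_0]$ gives a uniform $\theta$. $\square$

**Step 4: A symmetric Hessian.** On $\mathbb R^{2n+1}\oplus\mathbb R^{2n+1}$, for $c\ge0$, define
$$W=\operatorname{diag}\Big(\Omega_0,\ \frac{\Omega_1-(1-\theta^2)\Omega_0}{\theta^2}\Big),\qquad E=\begin{pmatrix}\sqrt{1-\theta^2}\,I\\\theta I\end{pmatrix},\qquad S_c=I+c(I-EE^T).$$
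Then $W$ is skew-symmetric, $E^TE=I$, $E^TWE=\Omega_1$, and $S_c\succeq I$.

Let $X_c$ solve (7) with $S=S_c$. By (12), $\|X_c\|\le1$. Equation (7) then shows that $c(I-EE^T)X_c$ is bounded. So every limit point of $X_c$ as $c\to\infty$ has the form $EZ$. Multiplying (7) by $E^T$ and passing to the limit gives $Z+\Omega_1Z-ZW=E^T$. By (12),
$$\lim_{c\to\infty}X_c=\int_0^\infty e^{-\tau}Ee^{-\tau\Omega_1}E^Te^{\tau W}\,d\tau.$$

Replacing $E$ by $E_0=\binom I0$ turns this integral into $\operatorname{diag}(Y,0)$. Since $\|E-E_0\|\le2\theta$, the two integrals differ by at most $4\theta$. Hence $\|X_c-\operatorname{diag}(Y,0)\|\le5\theta$ for all large $c$. By the Claim, $sW+X_c$ then has an eigenvalue with negative real part for every $s\in[0,s_0]$.

Finally, $\det X_c$ is a rational function of $c$ that equals $1$ at $c=0$. It has finitely many zeros, so $X_c$ is invertible for large $c$. $\blacksquare$

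### A.4 An interpolation lemma

**Lemma 3.** *Let $\ell\in(\mu,L)$. Let $x_t$ be non-zero points, either finitely many or tending to infinity, such that for some $c\in(0,1)$,*
$$\|x_t-x_{t'}\|\ge c\max\{\|x_t\|,\|x_{t'}\|\}\qquad(t\ne t').\tag{21}$$
*Let $B_t$ be symmetric matrices with eigenvalues in one compact subinterval of $(\mu,L)$. Then there are $c'>0$ and a strongly convex $C^\infty$ function $f$ that satisfies Assumption 2, has minimizer $0$ and a Lipschitz Hessian, and obeys*
$$\nabla f(x)=\ell x_t+B_t(x-x_t)\qquad\text{whenever }\|x-x_t\|<c'\|x_t\|.\tag{22}$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\nu\le1$ put $\chi(z)=\psi(\nu\log\|z\|)$, with $\chi(0)=1$. This function is smooth, equals $1$ for $\|z\|\le e^{-1/\nu}$, and vanishes for $\|z\|\ge1$. Uniformly in $z$,
$$\|z\|\,\|\nabla\chi(z)\|+\|z\|^2\|\nabla^2\chi(z)\|=O(\nu).$$

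With $\varrho_t=c\|x_t\|/3$, define
$$f(x)=\frac\ell2\|x\|^2+\frac12\sum_t\chi\Big(\frac{x-x_t}{\varrho_t}\Big)(x-x_t)^T(B_t-\ell I)(x-x_t).$$
The supports of the summands are disjoint, locally finite, and avoid the origin. On the $t$-th support,
$$\nabla^2f=(1-\chi)\ell I+\chi B_t+O(\nu L).$$
For small $\nu$, all Hessian eigenvalues therefore lie in a compact subinterval of $(\mu,L)$. The third derivatives are bounded because $\inf_t\varrho_t>0$. Also $\nabla f(0)=0$, and (22) holds with $c'=ce^{-1/\nu}/3$. $\blacksquare$

### A.5 Proof of Theorem 2

If $K(0)=0$, then $x(1)=x(0)$ and $K(1)=\alpha I$ for every cost. It is therefore enough to treat positive definite $K(0)$.

Let $n=\lfloor4+4/\epsilon\rfloor+1$, and choose $s_0$ with $1/(1+\epsilon)<s_0<1-4/n$. Take $S,W,X$ from Lemma 2. Their dimension is $d=4n+2\le22+16/\epsilon$.

**Step 1: Discretization and the choice of $\kappa_0$.** For $0<\eta\le1/\|S\|$, let $R=e^{\eta W}$, which is orthogonal, and define
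$$\Psi(Z)=R^{-1}\big((I-\eta S)Z+\eta I\big)R.$$
This map is a contraction with factor at most $1-\eta$, and it preserves the unit ball. Let $\hat X$ be its fixed point, so that $\|\hat X\|\le1$.

By (7), $\Psi(X)-X=O(\eta^2)$, and hence $\hat X=X+O(\eta)$. Uniformly for $s\in[0,s_0]$, it follows that
$$\Gamma_s:=s\,\frac{I-R^{-1}}\eta+R^{-1}\hat X=sW+X+O(\eta).$$
By continuity of eigenvalues and compactness, there are $c_0>0$ and $\eta_0\in(0,1/\|S\|]$ such that the following hold for $\eta\le\eta_0$:

- $\hat X$ is invertible.
- $\hat X$ and all the matrices $\Gamma_s$, $s\in[0,s_0]$, have an eigenvalue with real part at most $-c_0$.

Set
$$\kappa_0=\max\{4/\eta_0,\ 2\|S\|,\ 1+8\|S\|/c_0\}.$$
This number depends only on $\epsilon$.

**Step 2: A prescribed trajectory.** Choose $\hat a\in(a,2a)$ and $\ell\in(\max\{\mu,L/2\},L)$, and put
$$\eta=\alpha\hat a,\qquad\lambda=\delta\ell/\hat a,\qquad s=\eta/\lambda=\alpha\hat a^2/(\delta\ell).$$
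Then $\eta<4/\kappa_\beta\le\eta_0$. Since $\delta\ge(1+\epsilon)\delta^*$, we have $s\le s_0$ whenever $\hat a$ is close enough to $a$ and $\ell$ is close enough to $L$. We restrict them to such open intervals.

Prescribe
$$H(t)=\hat a\,R^tSR^{-t},\qquad B_t=H(t)-\beta I.$$
Since $a<\hat a$ and $\hat a\|S\|<b$, the eigenvalues of all the $B_t$ lie in one compact subinterval of $(\mu,L)$. Define $K(t)$ by (3), and consider
$$x(t+1)=\big(I-\delta\ell K(t)\big)x(t).\tag{23}$$

The matrices $Z_t=\hat aR^{-t}K(t)R^t$ satisfy $Z_{t+1}=\Psi(Z_t)$, so $Z_t\to\hat X$. In particular, $K(t)$ has an eigenvalue with negative real part for all large $t$.

The vectors $y(t)=R^{-t}x(t)$ satisfy
$$y(t+1)=T_t\,y(t),\qquad T_t=R^{-1}(I-\lambda Z_t)\ \longrightarrow\ T:=R^{-1}(I-\lambda\hat X)=I-\lambda\Gamma_s.$$
Hence the spectral radius of $T$ is at least $1+c_0\lambda$. Because $\lambda>\delta L/(4a)\ge\delta(\kappa_\beta-1)/4$, this spectral radius exceeds $1+2\delta\|S\|$.

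**Step 3: Avoiding coincidences.** Each $K(t)$ is an entire function of $\hat a$. At $\hat a=0$ it equals the invertible matrix $K(0)+t\alpha I$. By avoiding countably many values, we can fix $\hat a$ so that every $K(t)$ is invertible.

For $t\ge0$ and $j\ge1$, let $\Phi_{t,j}$ be the matrix that maps $x(t)$ to $x(t+j)$ in (23). The determinants of
$$\Phi_{t,j},\qquad\Phi_{t,j}-I,\qquad R^jT^j-I$$
are polynomials in $\ell$. Their coefficients of $\ell^{jd}$ are non-zero, because $\hat X$ and all the $K(t)$ are invertible. Again avoiding countably many values, we fix $\ell$ so that all these matrices are invertible.

Every non-zero solution of (23) then consists of distinct non-zero points. Moreover, its value at any one time can be prescribed.

**Step 4: Growth and separation.** Choose $\sigma>1+2\delta\|S\|$ below the spectral radius of $T$, such that no eigenvalue of $T$ has modulus $\sigma$. Split $\mathbb R^d=\mathcal V_+\oplus\mathcal V_-$ into the real invariant subspaces of $T$ for moduli above and below $\sigma$. For some $\nu>0$, these subspaces have norms $|\cdot|$ with
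$$|Ty|\ge(\sigma+\nu)|y|\ \text{ on }\mathcal V_+,\qquad|Ty|\le(\sigma-\nu)|y|\ \text{ on }\mathcal V_-.$$
Give $\mathbb R^d$ the norm $|y|=\max\{|y_+|,|y_-|\}$. Choose $t_0$ so that $T_t-T$ has operator norm at most $\nu$, in this norm, for all $t\ge t_0$. For such $t$,
$$|y_+|\ge|y_-|\quad\Longrightarrow\quad|(T_ty)_+|\ge\sigma|y|\ge|(T_ty)_-|.$$
Take a solution with $0\ne y(t_0)\in\mathcal V_+$. By induction and equivalence of norms, there is $c_1>0$ such that
$$\|x(t+j)\|\ge c_1\sigma^j\|x(t)\|\qquad(t\ge t_0,\ j\ge0).\tag{24}$$

We now verify (21) for every pair $x(t),x(t+j)$. Fix $j_0$ with $c_1\sigma^{j_0}\ge2$.

- For $t\ge t_0$ and $j\ge j_0$, inequality (24) gives (21) with constant $1/2$.
- For each $1\le j<j_0$, as $t\to\infty$ we have
$$x(t+j)-x(t)=R^t\big(R^jT^j-I+o(1)\big)y(t),\qquad\|x(t+j)\|=O(\|x(t)\|).$$
Since $R^jT^j-I$ is invertible, (21) holds with a fixed constant for all large $t$.
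- For each of the finitely many remaining $t$, (21) holds with some positive constant, because the points are distinct and tend to infinity.

**Step 5: The cost and the open set.** Apply Lemma 3 to the points $x(t)$ and the matrices $B_t$. By (22) and induction, IPG on the resulting cost, started at $x(0)$, generates exactly $x(t)$ and $K(t)$.

Now start at $x(0)+w(0)$, and write the estimates as $x(t)+w(t)$. As long as $\|w(t)\|<c'\|x(t)\|$, equation (22) shows that the Hessians and pre-conditioners are unchanged, and that
$$w(t+1)=\big(I-\delta K(t)B_t\big)w(t).$$
For large $t$ we have $\|K(t)B_t\|\le\|Z_t\|\,\|S\|\le2\|S\|$. So the solutions of this linear recursion satisfy $\|w(t)\|\le C\sigma^t\|w(0)\|$ for some constant $C$. By (24), after enlarging $C$, we also have $\|x(t)\|\ge\sigma^t/C$ for all $t$.

If $\|w(0)\|<\min\{c',1/2\}/C^2$, induction gives $\|w(t)\|<\min\{c',1/2\}\|x(t)\|$ for all $t$. Every such trajectory therefore diverges at least geometrically.

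Finally, replace $f(x)$ by $\Lambda^2f(x/\Lambda)$. This multiplies trajectories by $\Lambda$, preserves Assumption 2, and divides the Lipschitz constant of the Hessian by $\Lambda$. A large $\Lambda$ makes that constant at most $\gamma$. $\blacksquare$

### A.6 Proof of Theorem 3

The upper bound follows from (6), the inequalities $\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le\frac L2\|x-x^*\|^2$, and $\sqrt{1-z}\le1-z/2$. For the lower bound we consider three cases.

**Case 1: $\alpha>2/b$.** Take $f(x)=\ell x^2/2$ on $\mathbb R$, with $\ell\in(\mu,L)$ and $\alpha(\ell+\beta)>2$. Then
$$K(t)=\frac{1-(1-\alpha(\ell+\beta))^t}{\ell+\beta},\qquad|K(t)|\to\infty.$$
Each factor $1-\delta\ell K(t)$ is a non-zero polynomial in $\ell$, so we can choose $\ell$ such that none of them vanishes. Then $|x(t)|\to\infty$ for $x(0)\neq0$, and $\rho(\alpha,\delta)\ge1$.

**Case 2: $\alpha\le2/b$ and $\delta\ge(1+\epsilon)\delta^*$.** Theorem 2 gives $\rho(\alpha,\delta)\ge1$.

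**Case 3: $\alpha\le2/b$ and $\delta<(1+\epsilon)\delta^*$.** Take $d=1$ and $\ell,B\in(\mu,L)$ with $B+\beta>b/2$. Define
$$K(t)=\frac{1-(1-\alpha(B+\beta))^t}{B+\beta},\qquad x(0)=1,\qquad x(t+1)=\big(1-\delta\ell K(t)\big)x(t).$$
For $t\ge1$ we have $0<K(t)<4/b$. Also $\delta\ell<4a^2/b$. Hence $0<\delta\ell K(t)<16/\kappa_\beta^2\le1$, and
$$x(0)=x(1)>x(2)>\dots>0.$$

For each finite horizon, Lemma 3 supplies a cost with minimizer $0$, derivative $\ell x(t)$ and second derivative $B$ at these points. On that cost, IPG generates this sequence up to the horizon. Therefore
$$\rho(\alpha,\delta)\ge\lim_{t\to\infty}x(t)^{1/t}=1-\frac{\delta\ell}{B+\beta}.$$
Letting $\ell\to\mu$ and $B\to L$ gives
$$\rho(\alpha,\delta)\ge1-\frac{\delta\mu}b\ge1-\frac{2(1+\epsilon)\mu a^2}{Lb^2}=1-\frac{2(1+\epsilon)}{\kappa\,\kappa_\beta^2}.\qquad\blacksquare$$

### A.7 Proof of Theorem 4

**Step 1: Bounds on the pre-conditioner.** Write $A=I-\alpha H(t)$. If $K(t)$ is symmetric, then (8) reads
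$$K(t+1)=AK(t)A+\alpha(I+A)=AK(t)A+(I-A^2)H(t)^{-1}.$$
The matrix $I-A^2$ is positive semidefinite and commutes with $H(t)$. By induction, $K(t)$ is symmetric and
$$I/b\preceq K(t)\preceq I/a.\tag{25}$$

For the original method, (3) reads $K(t+1)=AK(t)+(I-A)H(t)^{-1}$. If the Hessians commute and $\alpha\le1/b$, this is a convex combination in each coordinate of a common orthonormal eigenbasis. So (25) holds in that case too.

**Step 2: Descent.** By Assumption 2,
$$f(x(t+1))\le f(x(t))-\delta\,g(t)^T\Big(K(t)-\frac{\delta L}2K(t)^2\Big)g(t).$$
Let $k\in[1/b,1/a]$ be an eigenvalue of $K(t)$. If $\delta<2a/L$, then
$$k-\frac{\delta L}2k^2\ge\frac1b\Big(1-\frac{\delta L}{2a}\Big)>0.$$
If $\delta=2ab/(L(a+b))$, then
$$k-\frac{\delta L}2k^2=\frac{1+(1-ak)(bk-1)}{a+b}\ge\frac1{a+b}.$$
Together with $\|g(t)\|^2\ge2\mu\big(f(x(t))-f^*\big)$, the first bound gives linear convergence and the second gives (9). $\blacksquare$
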